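# Unbounded multiplier estimates in a semifeasible trust-region algorithm for inequality constraints: a sharp growth condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Martínez's semifeasible algorithm for inequality constraints uses a merit function without Lagrange multipliers, because its convergence theory does not admit arbitrary estimates of them. We ask how large such estimates may be. We keep the two phases of that algorithm, take the Powell–Hestenes–Rockafellar function as merit function, and change the acceptance and penalty rules. Suppose that the domain is compact and convex, the first derivatives are Lipschitz, and restoration does not fail. Then any estimates bounded by a nondecreasing sequence $\Lambda_k\ge1$ can be used, and an $\varepsilon$-stationary point is found before $\sum 1/\Lambda_k$ exceeds a multiple of $\varepsilon^{-2}$. For every sequence $\{\Lambda_k\}$, this order is optimal among two-phase methods that use nonincreasing penalty parameters and reduce this merit function by a fixed fraction of the squared infeasibility. So, for these methods, convergence can be guaranteed exactly when $\sum1/\Lambda_k=\infty$. Close enough to a point satisfying second-order sufficiency, estimates with a small fixed error ensure that Newton-type steps are accepted.

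**Key words:** Nonlinear programming, inexact restoration, trust regions, Lagrange multipliers, complexity, Maratos effect.

## 1 Introduction

We consider the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad C(x)\le0,\quad x\in\Omega, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $C:\mathbb R^n\to\mathbb R^m$ are smooth and $\Omega$ is compact and convex.

Each iteration of the semifeasible algorithm of Martínez [13] first computes a more feasible point and then reduces $f$ on a linearization of the constraints at that point. The result is judged by the merit function $\theta f+(1-\theta)\frac12\|C^+\|^2$. In the equality constrained version [14], the merit function also contains arbitrary bounded estimates of the multipliers. This freedom is lost in [13]. That paper leaves open whether the obstacle is only technical, and suggests that estimates are useful only after the active constraints have been identified.

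Here we ask a quantitative question. Suppose that nothing is known about the estimates of iteration $k$, except that their norm is at most $\Lambda_k$, where $1\le\Lambda_0\le\Lambda_1\le\cdots$. *How fast may $\Lambda_k$ grow?* The answer depends on

$$S_N=\sum_{k=0}^{N-1}\frac1{\Lambda_k}.$$

We use the Powell–Hestenes–Rockafellar merit function, with a new rule for the penalty parameter, and prove three results under the smoothness assumptions of Section 2.

1. Unless restoration fails, the stopping criterion of [13] is satisfied with tolerance $\varepsilon$ before $S_N$ exceeds a multiple of $\varepsilon^{-2}$. The estimates need no sign, complementarity or accuracy.
2. For every sequence $\{\Lambda_k\}$ this order is optimal. The lower bound holds for any choice of trial points and any nonincreasing penalty parameters, provided that the merit function decreases by a fixed fraction of the squared infeasibility. Thus, growth like $k\log k$ can be tolerated and growth like $k\log^2k$ cannot.
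3. Suppose that an iterate is close to a second-order sufficient point, relative to the current penalty parameter, and that the estimates have a small fixed error. Then Newton-type steps are accepted from that iterate on. The merit function needs no knowledge of the active set.

For bounded estimates we obtain $O(\varepsilon^{-2})$ iterations. We also show that the original algorithm, which uses no estimates, may take a multiple of $\varepsilon^{-4}$.

Arbitrary bounded estimates are admitted in the SQP theories [7], [10] and in the inexact restoration methods [5], [15], where the nonlinear constraints are equalities. Explicit inequalities are treated in [1], [16], and a general merit-function framework is given in [2]. Schittkowski [21] uses an augmented Lagrangian merit function for inequalities, with estimates that come from the quadratic subproblems. An $O(\varepsilon^{-2})$ bound for inexact restoration, with a nonsmooth merit function, is due to Bueno and Martínez [6]. For the classical quadratic penalty method with a first-order inner solver, the recent bound of [12] is $\tilde O(\varepsilon^{-3})$. We know of no growth condition or lower bound for arbitrary unbounded estimates in the merit function of a two-phase or SQP method.

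Some of our ingredients have precedents. Birgin, De Marchi and Mehlitz [3] let the safeguards of an augmented Lagrangian method grow, but only when the penalty parameter is tightened. Here the growth is prescribed and the algorithm must adapt to it. The condition $\sum1/\Lambda_k=\infty$ has the form found by Powell [18] and Toint [22] for unbounded Hessian approximations; see [8] for complexity in that setting. Our lower bound has a different cause, since no Hessian approximation enters it. Fast convergence with a vanishing quadratic penalty parameter was studied by Gould [11].

Sections 2–4 contain the assumptions, the two phases and the algorithm. The upper bound is proved in Sections 5–7, the lower bound in Section 8 and the local result in Section 9. Section 10 contains conclusions.

**Notation.** Norms are Euclidean, $v^+$ is the componentwise positive part of $v$, and $P_S$ is the projection on $S$. We write $h(x)=\|C^+(x)\|$, $\varphi(x)=\frac12h(x)^2$ and $h_k=h(x^k)$.

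## 2 Assumptions on the problem

We assume that $f$ and $C$ are continuously differentiable on an open set containing $\Omega$. We also assume that there is $L\ge1$ that bounds $|f|$, $h$, $\|\nabla f\|$ and $\|C'\|$ on $\Omega$, and is a Lipschitz constant of $\nabla f$ and $C'$ there.

Fix $p,\eta>0$. Following [13], for $y\in\Omega$ we define

$$\pi(y)=\{z\in\Omega \mid C_j(y)+C_j'(y)(z-y)\le C_j^+(y)\ \text{ whenever } C_j(y)\ge-p\},$$

$$d_{tan}(y)=P_{\pi(y)}(y-\eta\nabla f(y))-y,\qquad g(y)=\|d_{tan}(y)\|.$$

A feasible point satisfies the *AGP optimality condition* [17] if it is the limit of points $y\in\Omega$ along which $g(y)\to0$.

Our merit function is the shifted penalty function of [4], multiplied by $\theta>0$:

$$\Phi(x,\lambda,\theta)=\theta f(x)+\tfrac12A(x,\lambda,\theta)^2,\qquad A(x,\lambda,\theta)=\|(C(x)+\theta\lambda)^+\|. \tag{2}$$

For $\lambda=0$ it is the merit function of [13], up to scaling. We will often use that

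$$|A(x,\lambda,\theta)-h(x)|\le\theta\|\lambda\|. \tag{3}$$

**Lemma 2.1.** *If $z\in\pi(y)$, then $h(z)\le h(y)+L_1\|z-y\|^2$, where $L_1=L/2+L^2/(4p)$.*

*Proof.* Let $u=C(z)-C(y)$ and $e=u-C'(y)(z-y)$. Then $\|u\|\le L\|z-y\|$ and $\|e\|\le\frac L2\|z-y\|^2$. If $C_j(y)\ge-p$, we have $C_j^+(z)\le C_j^+(y)+|e_j|$. Otherwise, $C_j^+(z)\le(u_j-p)^+\le u_j^2/(4p)$. The result follows by taking norms. □

## 3 Restoration and minimization phases

Fix $\beta\ge1$, $\nu\in(0,1/2]$, $\kappa>0$ and $M\ge0$. Suppose that we are given an iterate $x^k\in\Omega$, a radius $\delta=\delta_{k,i}$, the bound $\Lambda_k$ and a penalty parameter $\theta_k^{large}$.

The *restoration phase* looks for $y=y^{k,i}\in\Omega$ such that

$$\|y-x^k\|\le\beta h_k,\qquad \varphi(x^k)-\varphi(y)\ge\nu h_k\min\{h_k,\delta\}. \tag{4}$$

The *minimization phase* computes $z=z^{k,i}\in\pi(y)$, with $\|z-y\|\le2\delta$, and a number $T=T_{k,i}$ such that

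$$T\ge\kappa\, g(y)\min\{g(y)/\Lambda_k,\delta\},\qquad f(z)\le f(y)-T+M_k\Lambda_k\delta^2. \tag{5}$$

Here $M_k=M$ if $h_k\le(\theta_k^{large})^{2/3}$, and $M_k=0$ otherwise. The points $y$ and $z$ correspond to $x_{nor}^{k,i}$ and $x_{trial}^{k,i}$ in [13]. The stopping criterion of that paper is

$$h(x^k)\le\varepsilon_1\quad\text{and}\quad g(y^{k,i})\le\varepsilon_2. \tag{6}$$

**Remarks.** Suppose that $\nabla F$ is $\Gamma$-Lipschitz on a closed convex set $S\ni y$, and let $d=P_S(y-\eta\nabla F(y))-y$. Then $\langle\nabla F(y),d\rangle\le-\|d\|^2/\eta$. So, the backtracking of [13], started at $t_0\le1$, stops at some $t\ge\min\{t_0,0.18/(\eta\Gamma)\}$ and reduces $F$ by at least $0.1t\|d\|^2/\eta$. This has three consequences.

(i) With $F=f$, the minimization phase of [13] satisfies (5) with $T=f(y)-f(z)$, $M=0$ and some $\kappa$ that depends only on $L$ and $\eta$. The value of $\kappa$ is not used by the algorithm.

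(ii) When $M_k\ge2L$, the current estimate $\lambda^k$ can also be used to compute the step. One takes $T=F(y)-F(z)$ for Robinson's function [19],
$$F(z)=f(z)+\langle\lambda^k,C(z)-C(y)-C'(y)(z-y)\rangle.$$

(iii) With $F=\varphi$, the restoration phase of [13] gives (4), for suitable $\beta$ and $\nu$, whenever the projected gradient of $\varphi$ has norm at least a fixed multiple of $h_k$. Failure of restoration therefore indicates an infeasible point that is nearly stationary for $h$.

## 4 Statement of the model algorithm

Let $x^0\in\Omega$, $\|\lambda^0\|\le\Lambda_0$, $0<\delta_{min}\le\delta_{max}$ and $\theta_{-1}=1$. The bound $\Lambda_k$ need not be known before iteration $k$.

**Algorithm 4.1.**

**Step 1.** *Initialization.* Set $i\leftarrow0$, choose $\delta_{k,0}\in[\delta_{min},\delta_{max}]$ and define $\theta_k^{large}=\min\{\theta_{k-1},\Lambda_k^{-3}\}$.

**Step 2.** *Restoration.* If $h_k=0$ and $g(x^k)=0$, terminate. Otherwise, compute $y^{k,i}$ satisfying (4), or stop declaring failure of restoration.

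**Step 3.** *Minimization.* Compute $z^{k,i}$ and $T_{k,i}$. Choose any $\lambda^{k,i}\in\mathbb R^m$ with $\|\lambda^{k,i}\|\le\Lambda_k$. Define

$$Ared(\theta)=\Phi(x^k,\lambda^k,\theta)-\Phi(z^{k,i},\lambda^{k,i},\theta),\qquad Pred(\theta)=\theta T_{k,i}+\varphi(x^k)-\varphi(y^{k,i}).$$

**Step 4.** *First test.* If $Ared(\theta_k^{large})\ge0.1\,Pred(\theta_k^{large})$, set $\theta_k=\theta_k^{large}$ and go to Step 7.

**Step 5.** *Second test.* Let $\theta_{k,i}^{small}=\delta_{k,i}^2/\Lambda_k$. If

$$\theta_{k,i}^{small}\le\theta_k^{large}/2\quad\text{and}\quad Ared(\theta_{k,i}^{small})\ge0.1[\varphi(x^k)-\varphi(y^{k,i})],$$

set $\theta_k=\theta_{k,i}^{small}$ and go to Step 7.

**Step 6.** *Rejection.* Choose $\delta_{k,i+1}\in[0.1\delta_{k,i},0.9\delta_{k,i}]$, set $i\leftarrow i+1$ and go to Step 2.

**Step 7.** *Acceptance.* Set $x^{k+1}=z^{k,i}$, $\lambda^{k+1}=\lambda^{k,i}$, $y^k=y^{k,i}$, $T_k=T_{k,i}$ and $\delta_k=\delta_{k,i}$.

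**Remarks.**

(i) Suppose that $x^k$ is feasible and $C_j(x^k)=0$. Raising $\lambda_j$ from $0$ to $1$ increases $\Phi$ by $\theta^2/2$, however short the step is. The rule of [13] does not reduce $\theta$ at feasible points, so it cannot absorb this increase. Step 5 makes the shift $\theta\lambda$ as small as the linearization error of the constraints.

(ii) In Sections 5–7, constants depend only on $L$ and on $p,\eta,\beta,\nu,\kappa,M,\delta_{min},\delta_{max}$. They do not depend on the estimates, on $\{\Lambda_k\}$ or on the diameter of $\Omega$.

## 5 Every iteration is finite

We first recover the underestimation property on which [13] is based. In this section we drop the indices $k,i$ from $y$, $z$, $T$ and $\delta$.

**Lemma 5.1.** *There is $c_1>0$ such that, whenever $0<\theta\le2\delta^2/\Lambda_k$,*

$$Ared(\theta)\ge Pred(\theta)-c_1\delta^2(h_k+\delta^2).$$

*Proof.* By (3), $\frac12A(x^k,\lambda^k,\theta)^2\ge\varphi(x^k)-2h_k\delta^2$. By (3) and Lemma 2.1, $A(z,\lambda^{k,i},\theta)\le h(y)+b\delta^2$, where $b=4L_1+2$. Since $h(y)\le h_k$, this gives

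$$\tfrac12A(z,\lambda^{k,i},\theta)^2\le\varphi(y)+bh_k\delta^2+\tfrac12b^2\delta^4.$$

Finally, (4), (5) and $\theta\le\theta\Lambda_k\le2\delta^2$ imply that

$$\theta[f(x^k)-f(z)]\ge\theta T-2L\beta h_k\delta^2-2M\delta^4.$$

These three estimates prove the lemma. □

**Lemma 5.2.** *There is $c_2>0$ such that every rejected radius $\delta$ satisfies*

$$h_k\le c_2\delta^2\quad\text{and}\quad\min\{\theta_k^{large},\delta^2/\Lambda_k\}\,T\le c_2\delta^4. \tag{7}$$

*Proof.* Let $\theta=\delta^2/\Lambda_k$ if this number is at most $\theta_k^{large}/2$, and $\theta=\theta_k^{large}$ otherwise. In both cases $\theta\le2\delta^2/\Lambda_k$, and rejection implies that $Ared(\theta)<0.1Pred(\theta)$. By Lemma 5.1 and (4),

$$0.9\,[\theta T+\nu h_k\min\{h_k,\delta\}]<c_1\delta^2(h_k+\delta^2). \tag{8}$$

If $h_k>\delta^2$, it follows that $\min\{h_k,\delta\}<c\delta^2$, where $c=2c_1/(0.9\nu)$. Then either $h_k<c\delta^2$, or $c\delta>1$ and $h_k\le L\le Lc^2\delta^2$. This proves the first inequality in (7). The second follows from the first and (8). □

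Every tested radius is at least $\delta_{min}$ or at least one tenth of a rejected radius. So, with $c_3=\max\{1,100c_2,L/\delta_{min}^2\}$,

$$h_k\le c_3\delta_{k,i}^2\quad\text{for all tested radii.} \tag{9}$$

Since $h_k\le L$, we obtain $\min\{h_k,\delta_{k,i}\}\ge h_k/\sqrt{c_3L}$. Hence, by (4),

$$0.1[\varphi(x^k)-\varphi(y^{k,i})]\ge\gamma\varphi(x^k),\qquad\text{where }\gamma=0.2\nu/\sqrt{c_3L}\le0.1. \tag{10}$$

**Theorem 5.3.** *If Algorithm 4.1 does not stop at Step 2, iteration $k$ ends after finitely many rejections.*

*Proof.* Otherwise $\delta\to0$, and (7) gives $h_k=0$. Thus $y=x^k$ and $g(x^k)>0$. For small $\delta$, (5) and (7) then imply that $\kappa g(x^k)\delta^3/\Lambda_k\le c_2\delta^4$, which is impossible. □

## 6 The predicted decreases are summable

The usual argument cannot be applied here, because $\theta_k$ may tend to zero and $\Phi/\theta$ may jump upwards whenever $\theta$ is reduced. We use instead the minimum of $\Phi/\theta$ and an exact penalty function. This minimum appears only in the analysis.

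**Lemma 6.1.** *There is $c_4>0$ such that $\sum_k(T_k+h_k^2)\le c_4$, the sum being taken over all completed iterations.*

*Proof.* Since $\theta_k\le\Lambda_k^{-3}$, we have

$$\theta_k\Lambda_k\le\theta_k^{2/3}\quad\text{and}\quad\theta_k\Lambda_k^2\le\theta_k^{1/3}. \tag{11}$$

Let $J$ be the set of iterations accepted by the second test. For $k\in J$ we have $\delta_k^2=\theta_k\Lambda_k$. So, by (5) and (11),

$$T_k\le2L\delta_k+M\Lambda_k\delta_k^2\le(2L+M)\theta_k^{1/3}.$$

The penalty parameter is at least halved at each $k\in J$. Therefore, $\sum_{k\in J}T_k\le4(2L+M)$.

Define $T_k'=0$ for $k\in J$ and $T_k'=T_k$ otherwise, and let $G_k=0.1T_k'+\gamma h_k^2/2$. It remains to bound $\sum G_k$. By (10), both tests imply that

$$\Phi(x^{k+1},\lambda^{k+1},\theta_k)\le\Phi(x^k,\lambda^k,\theta_k)-0.1\theta_kT_k'-\gamma h_k^2/2. \tag{12}$$

Let $K=8L\beta/\gamma$ and $R=\max\{c_3,4K^2\}$. Define

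$$\Psi=\Phi/\theta,\qquad E=f+Kh+2R^2\theta^{1/3},\qquad V=\min\{\Psi,E\}.$$

*Part 1: the step.* We claim that

$$V(x^{k+1},\lambda^{k+1},\theta_k)\le V(x^k,\lambda^k,\theta_k)-G_k. \tag{13}$$

Write $\theta=\theta_k$ and $\sigma=\theta^{2/3}\ge\theta$. By (12) and $\theta\le1$, the step reduces $\Psi$ by at least $G_k$.

If $h_k\le R\sigma$, then (3) and (11) give $A(x^k,\lambda^k,\theta)\le2R\sigma$. So $V=\Psi$ at $(x^k,\lambda^k,\theta)$, and (13) follows.

If $h_k>R\sigma$, we show that $E$ is also reduced by at least $G_k$. In this case $k\notin J$, because for $k\in J$ we have $h_k\le c_3\sigma$ by (9) and (11). Hence $\theta=\theta_k^{large}$ and $M_k=0$. It follows that

$$\Delta:=f(y^k)-f(x^{k+1})\ge T_k,\qquad |f(x^k)-f(x^{k+1})-\Delta|\le L\beta h_k.$$

By (12), (3) and the choice of $R$,

$$A(x^{k+1},\lambda^{k+1},\theta)^2\le(h_k+\sigma)^2-\gamma h_k^2+2\sigma L\beta h_k+2\theta\Delta\le(1-\gamma/2)h_k^2+2\theta\Delta.$$

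Therefore, $h_{k+1}\le(1-\gamma/4)h_k+\sqrt{2\theta\Delta}+\sigma$. We also have

$$K\sqrt{2\theta\Delta}\le\Delta/2+K^2\sigma,\qquad (K^2+K)\sigma\le h_k/2,\qquad K\gamma/4=2L\beta.$$

Combining these inequalities, we obtain

$$f(x^{k+1})+Kh_{k+1}\le f(x^k)+Kh_k-\Delta/2-(L\beta-\tfrac12)h_k.$$

Since $(L\beta-\frac12)h_k\ge Lh_k/2\ge h_k^2/2$, this proves (13).

*Part 2: the change of penalty parameter.* Fix $k\ge1$, $x=x^k$ and $\lambda=\lambda^k$. Let $\theta$ vary in $[\theta_k,\theta_{k-1}]$, and write again $\sigma=\theta^{2/3}$. Since $\|\lambda\|\le\Lambda_{k-1}$, we have $\theta\|\lambda\|\le\sigma$. Clearly $\partial E/\partial\theta\ge0$. Moreover,

$$\frac{\partial\Psi}{\partial\theta}=\sum_{j:\,C_j(x)+\theta\lambda_j>0}\frac{\theta^2\lambda_j^2-C_j(x)^2}{2\theta^2}\ge-\frac{h_k^2}{2\theta^2},$$

because the terms with $C_j(x)\le0$ are positive.

Where $\Psi\le E$, we have $A^2\le2K\sigma h_k+4R^2\sigma^2$. If also $h_k\ge2\sigma$, then (3) gives $h_k\le2A$, and so $h_k\le(8K+4R)\sigma$. Thus, $h_k\le5R\sigma$ wherever $\Psi\le E$.

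The function $V$ is Lipschitz in $\theta$ on this interval, and we have shown that $\partial V/\partial\theta\ge-\frac{25}2R^2\theta^{-2/3}$ almost everywhere. By integration,

$$V(x^k,\lambda^k,\theta_k)\le V(x^k,\lambda^k,\theta_{k-1})+38R^2(\theta_{k-1}^{1/3}-\theta_k^{1/3}). \tag{14}$$

Finally, $-L\le V\le L+KL+2R^2$. Adding (13) and (14) over $k$, we obtain $\sum G_k\le2L+KL+40R^2$. □

## 7 The stopping criterion is met if $\sum1/\Lambda_k$ diverges

**Theorem 7.1.** *There is $c_5>0$ with the following property. Let $\varepsilon_1,\varepsilon_2\in(0,1]$. Suppose that Algorithm 4.1 completes iterations $0,\dots,N-1$ and that (6) holds at none of their trials. Then*

$$S_N\le c_5(\varepsilon_1^{-2}+\varepsilon_2^{-2}). \tag{15}$$

*Each of these iterations tests $O(1+\log(\Lambda_k/\varepsilon))$ radii, where $\varepsilon=\min\{\sqrt{\varepsilon_1},\varepsilon_2\}$. If also $T_k\ge\kappa\|x^{k+1}-y^k\|^2$ for all $k$, then $\varepsilon_1^{-2}$ can be replaced by $\varepsilon_1^{-1}$ in (15).*

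*Proof.* Define

$$a=\min\Big\{0.1,\ \delta_{min},\ \frac1{10\sqrt{c_2}},\ \frac{\kappa}{2000c_2}\Big\},\qquad r_k=\frac{a\varepsilon}{\Lambda_k}.$$

We prove by induction on $k<N$ that all the radii of iteration $k$ are at least $r_k$, and that $\theta_k\ge r_k^2/\Lambda_k$.

By the inductive hypothesis (or by $\theta_{-1}=1$, if $k=0$) and the monotonicity of $\{\Lambda_k\}$, we have $\theta_k^{large}\ge r_k^2/\Lambda_k$. Suppose that a radius $\delta\in[r_k,10r_k]$ is rejected. By (7), $h_k\le100c_2a^2\varepsilon^2\le\varepsilon_1$. Since (6) fails, $g(y^{k,i})>\varepsilon$. Since $\delta\le\varepsilon/\Lambda_k$, (5) gives $T_{k,i}\ge\kappa\varepsilon\delta$. The minimum in (7) is at least $\delta^2/(100\Lambda_k)$. Therefore,

$$\kappa\varepsilon\le100c_2\Lambda_k\delta\le1000c_2a\varepsilon\le\kappa\varepsilon/2,$$

a contradiction.

Now $\delta_{k,0}\ge r_k$, and a rejection divides the radius by at most $10$. So no radius falls below $r_k$, and both possible values of $\theta_k$ are at least $r_k^2/\Lambda_k$. This completes the induction and gives the bound on the number of radii.

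By Lemma 6.1, at most $c_4/\varepsilon_1^2$ iterations have $h_k>\varepsilon_1$, and each contributes at most $1$ to $S_N$. At the other iterations $g(y^k)>\varepsilon$, so $T_k\ge\kappa a\varepsilon^2/\Lambda_k$. Their total contribution is at most $c_4/(\kappa a\varepsilon^2)$. Since $\varepsilon^{-2}\le\varepsilon_1^{-1}+\varepsilon_2^{-2}$, (15) follows.

Under the additional hypothesis, (10) and Lemma 2.1 give

$$h_{k+1}\le\sqrt{1-10\gamma}\,h_k+L_1T_k/\kappa.$$

Then $\sum h_k$ is bounded by a constant, and only $O(\varepsilon_1^{-1})$ iterations have $h_k>\varepsilon_1$. □

The backtracking steps of Section 3 satisfy the additional hypothesis when $\kappa\le0.1/\eta$. If $\Lambda_k=(k+1)^\omega$ with $0\le\omega<1$, and $\varepsilon_1=\varepsilon_2$, the theorem gives $O(\varepsilon_2^{-2/(1-\omega)})$ iterations.

**Theorem 7.2.** *If Algorithm 4.1 generates an infinite sequence, all its limit points are feasible. If $\sum1/\Lambda_k=\infty$, one of them satisfies the AGP condition. If $\{\Lambda_k\}$ is bounded, all of them do.*

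*Proof.* Lemma 6.1 gives $h_k\to0$. If the series diverges, Theorem 7.1 provides trials along which $h_k+g(y^{k,i})\to0$. This quantity is positive at every trial, and each iteration has finitely many trials. So $k\to\infty$ along the chosen trials. The second statement follows from (4) and compactness.

Suppose now that $\{\Lambda_k\}$ is bounded and that a limit point $x^*$ is not AGP. Then there are $r,\varepsilon>0$ such that $g\ge\varepsilon$ at all points of $\Omega$ within distance $2r$ of $x^*$.

Let $k$ be large with $\|x^k-x^*\|\le r$. By (4), $g(y^{k,i})\ge\varepsilon$ for all $i$. Since $T_k\to0$, (5) gives $T_k\ge\kappa\varepsilon\delta_k$. By (4) and (9),

$$\|x^{k+1}-x^k\|\le(\beta c_3\delta_{max}+2)\delta_k\le(\beta c_3\delta_{max}+2)\,T_k/(\kappa\varepsilon).$$

The last expression is summable. So, after a sufficiently late visit to the ball of radius $r/2$ around $x^*$, the iterates never leave the ball of radius $r$. Then $g(y^{k,i})\ge\varepsilon$ at all later trials, contradicting the first paragraph. □

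## 8 Faster growth cannot be allowed

The lower bound applies to a class of methods. Fix $\beta\ge1$, $D>0$ and $\gamma\in(0,1)$. Given estimates $\{\lambda^k\}$, a *descent run* consists of points $x^k,y^k\in\Omega$ and parameters $1\ge\theta_0\ge\theta_1\ge\cdots>0$ such that

(a) $\|y^k-x^k\|\le\beta h_k$ and $h(y^k)\le h_k$;

(b) $x^{k+1}\in\pi(y^k)$ and $\|x^{k+1}-y^k\|\le D$;

(c) $\Phi(x^{k+1},\lambda^{k+1},\theta_k)\le\Phi(x^k,\lambda^k,\theta_k)-\gamma\varphi(x^k)$.

By (12), Algorithm 4.1 generates descent runs, with $D=2\delta_{max}$.

For $0<\alpha\le1$, write $x=(t,u)\in\mathbb R\times\mathbb R^2$ and $q(t)=(\cos t,\sin t)$. Consider the problem

$$f(x)=-\alpha t,\qquad C(x)=(u-q(t),\ q(t)-u),\qquad\Omega=[0,1/\alpha]\times[-2,2]^2. \tag{16}$$

Its feasible set is an arc of a helix, and $h(x)=\|u-q(t)\|$. The assumptions of Section 2 hold with $L=4$ for every $\alpha$. Restoration is always possible, since $y=(t,q(t))$ satisfies (4). We start at $x^0=(0,q(0))$ and take, for even $k$,

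$$\lambda^k=0,\qquad\lambda^{k+1}=\tfrac12\Lambda_k(1,1,1,1). \tag{17}$$

These estimates are nonnegative and admissible in Algorithm 4.1.

**Theorem 8.1.** *There is $c_6>0$, depending only on $\beta,D,\gamma$ and $p$, with the following property. Let $\alpha\le\min\{1/\eta,1/(\beta+1)\}$, and consider any descent run for (16) and (17). If $h_N\le1/2$ and $g(y)<\eta\alpha/4$ for some $y\in\Omega$ satisfying (a) at $x^N$, then $S_N\ge c_6\alpha^{-2}$.*

*Proof.* Let $t_k$ be the first coordinate of $x^k$.

*Part 1: long steps cause infeasibility.* We claim that, for some $B$ depending only on $\beta,D$ and $p$,

$$|t_{k+1}-t_k|\le B\sqrt{\max\{h_k,h_{k+1}\}}. \tag{18}$$

Restoration moves $t$ by at most $\beta h_k\le2\beta\sqrt{h_k}$. Let $s$ be the change of $t$ from $y^k$ to $x^{k+1}$. If $h(y^k)>p$, then $|s|\le D\le D\sqrt{h_k/p}$.

Otherwise, all four constraints enter the definition of $\pi(y^k)$. So the linearization of $u-q(t)$ at $y^k$, evaluated at $x^{k+1}$, has norm at most $h(y^k)$. The linearization error has norm

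$$[(\cos s-1)^2+(\sin s-s)^2]^{1/2},$$

which is at least $c_Ds^2$ for $|s|\le D$ and some $c_D>0$. Hence $c_Ds^2\le h_k+h_{k+1}$, and (18) follows.

*Part 2: the merit function limits infeasibility.* For even $k<N$, define

$$a_k=A(x^{k+1},\lambda^{k+1},\theta_k),\qquad v_k=\sqrt{\max\{a_k,h_{k+2}\}},\qquad U_k=\max\{v_{k-2},v_k\}.$$

Here $v_{-2}=0$, and $h_{k+2}$ is omitted if $k+2>N$. We have $h_k\le v_{k-2}^2$. Since $\lambda^{k+1}\ge0$, we have $a_k\ge h_{k+1}$. Since some component of $C$ is nonnegative at every point, we also have $a_k\ge\theta_k\Lambda_k/2$.

By (18), each of the iterations $k$ and $k+1$ changes $f$ by at most $\alpha BU_k$. We apply (c) to both, using $\theta_{k+1}\le\theta_k$ and $\lambda^{k+1}\ge0$:

$$a_k^2\le(1-\gamma)h_k^2+2\theta_k\alpha BU_k,\qquad h_{k+2}^2\le a_k^2+2\theta_k\alpha BU_k.$$

Since $\theta_k\le2U_k^2/\Lambda_k$, it follows that

$$v_k^4\le(1-\gamma)U_k^4+8\alpha BU_k^3/\Lambda_k. \tag{19}$$

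Let $\rho=(1-\gamma/2)^{1/4}$. If $U_k>16\alpha B/(\gamma\Lambda_k)$, then (19) gives $v_k\le\rho U_k$, which forces $U_k=v_{k-2}$. So, in every case,

$$v_k\le\rho v_{k-2}+\frac{16\alpha B}{\gamma\Lambda_k}.$$

Adding these inequalities and using (18), we obtain

$$t_N\le4B\sum_kv_k\le\frac{64B^2}{\gamma(1-\rho)}\,\alpha S_N. \tag{20}$$

*Part 3: the criterion cannot hold early.* Suppose that $t_N\le1/(2\alpha)$. Then $y=(t,u)$ satisfies $t\le1/\alpha-1/2$ and $h(y)\le1/2$. The vector $d=\frac12\eta\alpha(1,q'(t))$ has $C'(y)d=0$ and $y+d\in\Omega$, so $y+d\in\pi(y)$.

The direction $d_{tan}(y)$ minimizes $\eta\langle\nabla f,\cdot\rangle+\frac12\|\cdot\|^2$ on $\pi(y)-y$, and this function takes the value $-\eta^2\alpha^2/4$ at $d$. Therefore $-\eta\alpha g(y)\le-\eta^2\alpha^2/4$, contrary to the hypothesis. Thus $t_N>1/(2\alpha)$, and (20) completes the proof. □

Taking $\alpha=5\varepsilon_2/\eta$, we see that the order $\varepsilon_2^{-2}$ in (15) is optimal for every $\{\Lambda_k\}$. Taking $\alpha$ so small that $c_6\alpha^{-2}>\sum1/\Lambda_k$, we obtain the second half of the answer to our question.

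**Corollary 8.2.** *If $\sum1/\Lambda_k=\infty$, then, for all admissible estimates and all positive tolerances, Algorithm 4.1 satisfies (6) in finite time unless restoration fails. If $\sum1/\Lambda_k<\infty$, there are a problem on which restoration is always possible, admissible estimates, an initial point and positive tolerances for which no descent run with the given $\beta,D,\gamma$ satisfies (6).*

**Remark on the normalization of the merit function.** The term $\frac12\theta^2\|\lambda\|^2$ is often subtracted from (2). The lower bound holds for that function too, with the following changes in the example.

Add the constraint $C_5\equiv-1$. For even $k$, take $\lambda^k=\Gamma_ke_5$ and $\lambda^{k+1}=0$, where

$$\Gamma_0=\Lambda_0,\qquad\Gamma_{k+2}=\min\{\Lambda_k,(1-\gamma/2)^{-1/2}\Gamma_k\}.$$

Since $1/\Gamma_{k+2}\le1/\Lambda_k+(1-\gamma/2)^{1/2}/\Gamma_k$, the sum of $1/\Gamma_k$ over even $k<N$ is $O(S_N)$.

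Let $b(\tau)=\tau^2-((\tau-1)^+)^2$. This function is increasing and $b(\tau)/\tau^2$ is nonincreasing. In Part 2, redefine $a_k^2=h_{k+1}^2+b(\theta_k\Gamma_k)$. Then (c) gives

$$a_k^2\le(1-\gamma)h_k^2+2\theta_k\alpha BU_k,\qquad h_{k+2}^2\le\frac{a_k^2}{1-\gamma/2}+2\theta_k\alpha BU_k.$$

Since $h\le4$ and $-1\le f\le0$, (c) also gives $a_k^2\le18$. Hence $\theta_k\Gamma_k\le10$ and $a_k\ge\theta_k\Gamma_k/3$. So (19) is replaced by

$$v_k^4\le(1-\gamma/2)U_k^4+18\alpha BU_k^3/\Gamma_k,$$

and the proof continues with other constants.

**Remark on the original penalty rule.** Theorem 7.1 is false for Algorithm 6.1 of [13], although that algorithm uses no estimates. Let $\eta\le1\le\beta$, let $\alpha$ be small, and take

$$f=x_3-2\alpha^2x_2,\qquad C=x_1^2-x_3,\qquad\Omega=[-1,1]\times[0,\alpha^{-2}]\times[-1,1],$$

for which $L=3$. For $k\le\alpha^{-4}/2-1$, define

$$x^k=((-1)^k\alpha,\ 2k\alpha^2,\ -3\alpha^2),\qquad y^k=((-1)^k\alpha,\ 2k\alpha^2,\ \alpha^2).$$

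Then $y^k$ is an exact restoration of $x^k$, $x^{k+1}\in\pi(y^k)$, and

$$g(y^k)^2=\eta^2\Big(4\alpha^4+\frac{4\alpha^2}{1+4\alpha^2}\Big)\ge\eta^2\alpha^2.$$

The decrease $f(y^k)-f(x^{k+1})=4\alpha^2+4\alpha^4$ is at least the Cauchy decrease, which is at most $g(y^k)^2/\eta$. So $x^{k+1}$ is an admissible trial point. Moreover,

$$f(x^k)-f(x^{k+1})=4\alpha^4=\tfrac12[\varphi(x^k)-\varphi(y^k)].$$

Therefore, the rule of [13] keeps $\theta=1$ and accepts every step. The optimality indicator stays above $\eta\alpha$ for about $\alpha^{-4}/2$ iterations.

## 9 Rough estimates prevent the Maratos effect

We now show what is gained when the estimates are reasonably good. Suppose that $f$ and $C$ are twice continuously differentiable near a feasible point $x^*$. Let $\lambda^*\ge0$ and $\ell=f+\langle\lambda^*,C\rangle$ satisfy $\langle\lambda^*,C(x^*)\rangle=0$ and $\nabla\ell(x^*)=0$.

We assume *second-order sufficiency*: $\langle\nabla^2\ell(x^*)d,d\rangle>0$ for every $d\ne0$ such that $C_j'(x^*)d\le0$ for all active $j$, with equality when $\lambda_j^*>0$. Strict complementarity and uniqueness of the multiplier are not assumed.

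Define $w_j(x)=C_j(x)$ if $\lambda_j^*>0$, and $w_j(x)=C_j^+(x)$ otherwise. Write $d_k=\|x^k-x^*\|$. The theorem concerns trial points that satisfy

$$\|z^{k,i}-x^*\|\le\xi d_k,\qquad\|w(z^{k,i})\|\le Bd_k^2,\qquad\|\lambda^{k,i}-\lambda^*\|\le\xi. \tag{21}$$

For suitable $B$ and small $d_k$, the first two conditions hold for any quadratically convergent step.

**Theorem 9.1.** *Given $B\ge1$ and $\Lambda\ge\max\{1,\|\lambda^*\|\}$, there is $\xi\in(0,1)$ with the following property. Suppose that*

$$d_{k_0}^2\le\xi\theta_{k_0}^{large},\qquad\|\lambda^{k_0}-\lambda^*\|\le\xi.$$

*Suppose also that, for $k\ge k_0$, we have $\Lambda_k=\Lambda$ and the two phases produce a trial satisfying (21) whenever $\delta_{k,i}\ge Bd_k$. Then every iteration $k\ge k_0$ at which the algorithm does not terminate accepts one of these trials.*

*Proof.* Define

$$Q(x,\theta)=\frac{\Phi(x,\lambda^*,\theta)}\theta-\frac\theta2\|\lambda^*\|^2=f(x)+\min_{w\ge C(x)}\Big\{\langle\lambda^*,w\rangle+\frac{\|w\|^2}{2\theta}\Big\}.$$

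Under second-order sufficiency, there are $\bar\theta,\mu>0$ such that $Q(x,\bar\theta)\ge f(x^*)+\mu\|x-x^*\|^2$ in a neighborhood of $x^*$; see [20], [9]. Every $w\ge C(x)$ has $\|w\|\ge h(x)$. So, in that neighborhood and for $\theta\le\bar\theta/2$,

$$Q(x,\theta)\ge f(x^*)+\mu\|x-x^*\|^2+\frac{h(x)^2}{4\theta}. \tag{22}$$

Taking $w=w(z)$ in the minimum, we obtain, for $z\in\Omega$,

$$Q(z,\theta)\le\ell(z)+\frac{\|w(z)\|^2}{2\theta}\le f(x^*)+L\Lambda\|z-x^*\|^2+\frac{\|w(z)\|^2}{2\theta}. \tag{23}$$

Finally, for $\|\lambda\|\le\Lambda$,

$$|\Phi(x,\lambda,\theta)-\Phi(x,\lambda^*,\theta)|\le\theta\|\lambda-\lambda^*\|\,(h(x)+\theta\Lambda). \tag{24}$$

Let $W=B^2\max\{1,1/\mu\}$. Choose $\xi$ so small that (22) holds for $\|x-x^*\|^2\le\xi$, and

$$200W\xi\le\min\{1,\bar\theta\},\qquad W\Lambda\xi\le\delta_{min}^2,\qquad L\Lambda\xi^2+B\xi+200W(\xi^2+\Lambda\xi)\le\mu/2.$$

Assume inductively that $d_k^2\le\xi\theta_k^{large}$ and $\|\lambda^k-\lambda^*\|\le\xi$. If $d_k=0$, the algorithm terminates.

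Otherwise, $\theta_{k,0}^{small}\ge Wd_k^2$, and each rejection divides $\theta_{k,i}^{small}$ by at most $100$. So, unless the iteration ends earlier, it reaches a value

$$\theta=\theta_{k,i}^{small}\in[Wd_k^2,100Wd_k^2].$$

All the radii up to this one are at least $Bd_k$, and $\theta\le\frac12\min\{\theta_k^{large},\bar\theta\}$. By (21)–(24) and $h\le\|w\|$,

$$\frac{Ared(\theta)}\theta\ge\mu d_k^2+\frac{h_k^2}{4\theta}-L\Lambda\xi^2d_k^2-\frac{B^2d_k^4}{2\theta}-\xi(h_k+Bd_k^2+2\theta\Lambda).$$

We have $B^2d_k^4/(2\theta)\le\mu d_k^2/2$ and $\xi h_k\le h_k^2/(8\theta)+2\xi^2\theta$. By the choice of $\xi$, it follows that $Ared(\theta)\ge h_k^2/8$. Thus, the second test holds.

In every case, a trial satisfying (21) is accepted and $\theta_k\ge Wd_k^2$. Therefore, $d_{k+1}^2\le\xi^2d_k^2\le\xi\theta_{k+1}^{large}$ and $\|\lambda^{k+1}-\lambda^*\|\le\xi$. This completes the induction. □

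The estimates cannot be dispensed with. Take $f(t,u)=u+3t^2$ and $C(t,u)=-u-2t^2$, so that $x^*=0$ and $\lambda^*=1$. At the feasible point $x=y=(t,-2t^2)$, with $t\neq0$ small, the minimizer on $\pi(y)$ of Robinson's function with $\lambda=1$ is $z=(0,2t^2)$. This step is quadratically convergent. However, $z$ is feasible and $f(z)=2t^2>f(x)$. So the merit function of [13] rejects it for every positive penalty parameter.

## 10 Conclusions

The one-sided approximate feasible region of [13] is compatible with arbitrary multiplier estimates, once the penalty parameter is allowed to follow the square of the trust-region radius. Bounded estimates do not change the order $\varepsilon^{-2}$ of the number of iterations. For unbounded estimates the same order holds when iteration $k$ is counted with weight $1/\Lambda_k$, and no descent run can do better in the worst case.

The global results assume that restoration succeeds. The lower bound does not cover methods that repeatedly increase $\theta$. The local theorem concerns the acceptance of fast steps, and assumes that the two phases supply them. We have not tested the algorithm numerically.
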